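# nSHA: Incremental Successive Halving with Arbitrary Batches and Few Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental successive halving (iSHA) lets a finished hyperparameter search be continued with more configurations. Its main guarantee is that a budget of $\eta\lceil\log_\eta n\rceil H$ finds a nearly optimal configuration among $n$, where $H$ measures the hardness of the learning curves. The analysis requires the pool to grow by a factor $\eta$ at once, and every earlier configuration must remain available. We remove both requirements for randomly sampled configurations. Nested successive halving (nSHA) accepts batches of any size and keeps only $O(\log\log n+\log(1/\delta))$ checkpoints. With probability $1-\delta$, it certifies the accuracy of iSHA after every arrival simultaneously. With slightly more memory, its total budget is $(1+o(1))H\ln n$, which is optimal even offline. We also determine the cost of every memory size. With $m\ge2$ checkpoints, identifying the best configuration in a run that may be continued indefinitely takes expected budget $\Theta\big(H(\log n+\delta^{-1/m})\big)$.

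## 1 Introduction

Multi-fidelity hyperparameter optimization (HPO) saves computation by abandoning weak configurations after little training. The standard method is the successive halving algorithm (SHA), which fixes its pool of configurations in advance. In practice, a user often looks at the result and only then decides to search further.

The iSHA paper (Anonymous) addresses this situation. Its Theorem 6.4 states that a run can be continued without losing the guarantee of SHA. Two restrictions remain. First, the new batch must be at least as large as the old pool. Second, the continuation may promote any previously rejected configuration, so no training run can be deleted for good.

We show that neither restriction is needed when configurations arrive in random order, as they do under independent sampling. The learning curves may be arbitrary convergent sequences with an unknown convergence rate.

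**Contributions.**

- We propose nSHA, which processes one configuration at a time and never revisits a discarded one. It has the accuracy guarantee of iSHA for all tolerances and all pool sizes simultaneously. Its memory is doubly logarithmic in the pool size (Theorem 6.2).
- nSHA checks a certificate that is valid for every arrival order. Randomness is used only to show that the check succeeds and the budget is met.
- For exact identification with $m\ge2$ checkpoints, we prove matching upper and lower bounds of order $H(\log n+\delta^{-1/m})$ (Theorems 6.4 and 6.5).
- We show that with bounded memory and unlimited continuation, one can neither allow arbitrary arrival orders nor demand failure probability zero.

## 2 Hyperparameter Optimization

We identify a configuration with an *arm* $i$. An arm has a fixed sequence of losses $\ell_{i,1},\ell_{i,2},\dots$ converging to a limit $\nu_i$. Its $f$-th pull reveals $\ell_{i,f}$. *Training an arm to fidelity $f$* means pulling it until it has at least $f$ pulls. Observed losses can be recorded for free.

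Each arm receives an independent uniform label, used only to break ties. We write $x\prec_f y$ if $x$ has a smaller loss than $y$ at fidelity $f$, with ties broken by label.

In step $t$, the $t$-th arm arrives. An algorithm with *$m$ slots* can pull only the new arm and the stored arms, and it ends each step with at most $m-1$ stored arms. A discarded arm can be neither pulled nor recommended.

After any step, the user may *request* a recommendation, and the algorithm may make further pulls before answering. The arms between two requests form a batch. Neither the batch sizes nor the final number of arms are announced. The budget $B_n$ counts all pulls through step $n$, including those made to answer requests.

## 3 Successive Halving and Its Incremental Version

SHA repeatedly keeps the best $1/\eta$ of its arms and multiplies their fidelity by $\eta\ge2$. When a pool of $\tilde n$ arms grows to $n$, iSHA keeps its earlier promotions and fills the $\lfloor n/\eta^k\rfloor-\lfloor\tilde n/\eta^k\rfloor$ new places in rung $k$.

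To state its guarantee, index the first $n$ arms so that $\nu_1\le\dots\le\nu_n$, and put $\Delta_i=\nu_i-\nu_1$. Let
$$\gamma(f)=\max_{i\le n}\sup_{f'\ge f}|\ell_{i,f'}-\nu_i|,\qquad \gamma^{-1}(x)=\min\{f\ge1:\gamma(f)<x\},$$
where $\min\emptyset=\infty$. For $\epsilon\ge0$, define
$$H_\epsilon(n)=\max_{2\le i\le n}\ i\,\gamma^{-1}\big(\max\{\epsilon/4,\ \Delta_i/2\}\big).$$

Theorem 6.4 of the iSHA paper states that, for $n=\eta\tilde n$, an arm with $\Delta_i\le\epsilon/2$ is returned once the budget reaches
$$z_{\rm iSHA}=\eta\lceil\log_\eta n\rceil\,H_\epsilon(n)\ \ge\ e\,H_\epsilon(n)\ln n .$$
That paper writes $1+\min\{R,\gamma^{-1}\}$ in place of our $\gamma^{-1}$. Our strict inequality takes care of ties, and for a strictly decreasing envelope it adds at most that $1$. The cap $R$ corresponds to losses that are final at fidelity $R$, that is, $\gamma(R)=0$.

The batch size matters here. If $n=\tilde n+1$ is not divisible by $\eta$, no place opens in rung $1$, however good the new arm is.

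The minimum resource of iSHA stays fixed as the pool grows, so the hardness it can handle grows linearly in $n$. We use the same scaling. Our algorithms take a real *rate* $r\ge1$ and must succeed whenever $H_\epsilon(n)\le nr$. To compare a bound with $z_{\rm iSHA}$, set $nr=H_\epsilon(n)$.

## 4 Related Work

SHA is due to Karnin et al. (2013). Jamieson and Talwalkar (2016) and Li et al. (2018) analyzed it for non-stochastic losses with a fixed pool. ASHA (Li et al., 2020) adds arms one at a time but, like iSHA, keeps rejected arms eligible for promotion. Box Thirding (Hwang and Park, 2026) is an anytime method that discards arms permanently. Its analysis assumes stochastic rewards.

Bounded arm memory has been studied for stochastic best arm identification by Assadi and Wang (2020; 2022), Maiti et al. (2020), and Karpov and Wang (2025), in part under random arrival order. Those algorithms rely on known concentration rates, which learning curves do not provide. Brukhim et al. (2026) study memory in adversarial bandits for a different, lookahead objective. We know of no published guarantee in terms of $H_\epsilon$ with bounded arm memory.

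Several of our ingredients are borrowed. Replacing the worst of $m$ live points and turning its value into a constraint is the mechanism of nested sampling (Skilling, 2006). Lemma B.3 is a finite-population form of the argument behind statistically equivalent blocks (Tukey, 1947). Our final selection is Successive Rejects (Audibert et al., 2010), whose schedule already gives the constant in $H\ln n$ for a fixed, fully stored pool. Stopping a run by comparing it with a quantile of earlier runs appears in the median rule of Golovin et al. (2017).

## 5 Nested Successive Halving

A *test* is a pair $(f,y)$, and an arm $x$ *passes* it if $x\prec_f y$. To apply the test, we train $x$ to fidelity $f$. Only the recorded loss and label of $y$ are needed, so a test occupies no slot.

Whenever its memory is full, nSHA discards its worst arm and turns that arm into a permanent test.

---

**Algorithm 1** Nested Successive Halving (nSHA)

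**Input:** rate $r$, slots $m$, slack $\alpha\in(0,1]$.

**Initialize:** $S=\emptyset$, an empty list $\Phi$ of tests, $K=e^{\alpha/2}$, and $a_t=\lceil Krt/m\rceil$.

**In step $t$, with new arm $x$:**

1. Apply the tests of $\Phi$ to $x$, oldest first. At the first failure, discard $x$ and end the step.
2. Add $x$ to $S$.
3. If $|S|=m$, train all arms of $S$ to fidelity $a_t$. Discard the worst arm $y$ under $\prec_{a_t}$, and append $(a_t,y)$ to $\Phi$.

**On a request after step $n$, run SELECT:** Make a copy of the list $S$. While the copy has $i\ge2$ arms, train them to fidelity $\lfloor nr/i\rfloor$ and remove from the copy the worst arm at that fidelity. Recommend the remaining arm.

---

Requests change neither $S$ nor $\Phi$. Let $\Phi_s$ be the list of tests after step $s$, and let
$$Z(s,n)=\#\{\text{arms among the first } n \text{ that pass every test in } \Phi_s\}.$$
The algorithm knows $Z(s,n)$ for $s\le n$, because it knows the first test that each discarded arm fails. It declares a recommendation after step $n$ *certified* if
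$$\big(Z(s,n)+1\big)\,a_s\ \ge\ nr\qquad\text{for every step } s\le n \text{ that created a test.}\tag{1}$$
Condition (1) says that no test has turned out to be too selective for its fidelity.

## 6 Theoretical Results

We first analyze nSHA, then treat arbitrary memory sizes, and finally give lower bounds. The probabilistic statements use the following assumption. It holds for independently sampled configurations and for any shuffled pool.

**Assumption 6.1.** For every $n$, conditionally on the set of the first $n$ arms, their arrival order is uniformly random.

### 6.1 Theoretical Analysis of nSHA

Write $\ln^+x=\max\{0,\ln x\}$. The following theorem is proved in Appendix B.2.

**Theorem 6.2** (Sufficient Budget for nSHA). *Let $r\ge1$, $N\in\mathbb N$, $\alpha\in(0,1]$, $\delta\in(0,1/2]$, and*
$$m\ \ge\ \frac{108}{\alpha^2}\,\ln\frac{(1+6\alpha^{-1}\ln N)^2}{\delta}.$$

*(i) For every arrival order, every $n$, and every $\epsilon\ge0$ with $H_\epsilon(n)\le nr$, a certified recommendation $\hat\imath$ after step $n$ satisfies $\nu_{\hat\imath}-\nu_1\le\epsilon/2$.*

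*(ii) Under Assumption 6.1, with probability at least $1-\delta$ the following holds for all $n\le N$ and all request times $n_1<\dots<n_p\le n$. Condition (1) is satisfied, and*
$$B_n\ \le\ nr\Big(e^\alpha\ln^+\frac nm+3\Big)+\min\Big\{4mnr,\ \big(1+\ln\min\{m,n\}\big)\,r\sum_{b=1}^p n_b\Big\}.$$

*(iii) For $n<m$, the conclusion of (ii) holds with certainty for every arrival order.*

The event in (ii) does not depend on the requests. The user may therefore decide when to stop or continue after seeing the results. Substituting three request schedules gives the following bounds.

**Corollary 6.3.** *On the event of Theorem 6.2(ii), the budget $B_n$ is at most*

- *$nr\,(e^\alpha\ln n+4)$ for a single request;*
- *$nr\,(2\ln n+5)$ if $\alpha\le\ln2$ and the pool at least doubles between requests, as in iSHA;*
- *$nr\,(e^\alpha\ln n+4m+3)$ for arbitrary batches, including a request after every arm.*

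With $m>n$, part (iii) recovers the deterministic, arbitrary-order guarantee of iSHA. The new content concerns small $m$. For fixed $\alpha$, the number of retained arms falls from $n$ to $O(\log\log N+\log(1/\delta))$.

For example, take $N=n$, $\delta=1/\ln n$ and $\alpha=(\ln n)^{-1/4}$. Then $m=o(\log n)$ slots suffice, and the budget is $(1+o(1))\,nr\ln n$ for every batch schedule.

The comparison of constants with $z_{\rm iSHA}$ partly reflects accounting, since that bound charges each rung from scratch while we resume training. Theorem 6.5(i) shows that our leading constant is optimal under our accounting.

### 6.2 An Arbitrary Number of Checkpoints

Call an algorithm *$\delta$-sound at rate $r$* if the following holds for every $n$ and every set of $n$ arms with $H_0(n)\le nr$. When these arms arrive in uniformly random order, followed by a single request, the algorithm recommends the best arm with probability at least $1-\delta$. No upper bound on $n$ is given to the algorithm.

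Appendix A describes a windowed variant of nSHA that calibrates its tests from recorded losses. It is analyzed in Appendix B.3.

**Theorem 6.4** (Sufficient Budget with $m$ Slots). *For all $m\ge2$, $r\ge1$, $\delta\in(0,1)$ and $\alpha\in(0,1]$, Algorithm 2 uses $m$ slots and is $\delta$-sound at rate $r$. For any $n$ arms in uniformly random order, followed by a single request,*
$$\mathbb E B_n\ \le\ nr\big(e^\alpha\ln n+C_\alpha\,\delta^{-1/m}\big),$$
*where $C_\alpha$ depends only on $\alpha$.*

For fixed $\delta$, one stored model besides the one being trained thus suffices for a leading constant arbitrarily close to $1$.

### 6.3 Necessary Budget

The lower bounds are proved in Appendix C.

**Theorem 6.5** (Necessary Budget). *There is an absolute constant $c>0$ with the following property. Consider any randomized algorithm that is $\delta$-sound at rate $r\ge1$, where $0<\delta\le1/4$.*

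*(i) For every $n\ge2$, some set of $n$ arms forces $\mathbb EB_n\ge nr\,((1-\delta)\ln n-2)$. This holds even if the algorithm knows $n$ and stores all arms.*

*(ii) If the algorithm has $m\ge2$ slots, then for every $n\ge32m$, some set of $n$ arms forces $\mathbb EB_n\ge c\,nr\,\delta^{-1/m}$.*

Part (i) is an elementary non-stochastic counterpart of the logarithmic lower bound of Carpentier and Locatelli (2016), included for completeness. Part (ii) is the price of being able to continue: a discarded arm must still be dispensable if the run later becomes much longer.

**Corollary 6.6.** *For $m\ge2$, $n\ge32m$ and $0<\delta\le1/4$, the optimal worst-case expected budget of a $\delta$-sound algorithm with $m$ slots is*
$$\Theta\big(nr\,(\log n+\delta^{-1/m})\big),$$
*with absolute constants. One algorithm attains this order for all $n$.*

An algorithm that never errs is $\delta$-sound for every $\delta$, so part (ii) rules it out at any finite worst-case expected budget. Arbitrary arrival orders are ruled out as well.

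**Proposition 6.7.** *Fix $m$, $r$, $\delta<1$, and an algorithm with $m$ slots that makes finitely many pulls per step. There is an ordered list of $n$ arms with $H_0(n)\le nr$ on which it errs with probability greater than $\delta$.*

## 7 Conclusion and Future Work

For randomly sampled configurations, the guarantee of iSHA needs neither large batches nor access to rejected arms. For exact identification, the optimal dependence on memory and confidence is $\log n+\delta^{-1/m}$.

The results are theoretical, and we have not optimized the large constants. The tight trade-off concerns $\epsilon=0$ and one request. It remains open to determine the trade-off at very small $m$ for the simultaneous guarantee of Theorem 6.2, and to extend the analysis to parallel workers.

## A Pseudo-Code

Put $\beta=\alpha/3$ and $\kappa=\delta^{-1/m}$. Split the steps into consecutive windows $W_1,W_2,\dots$ of lengths $w_j=\lceil e^{\beta j}\rceil$. Let $\bar t$ be the least power of two that is at least $t$, and define
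$$q_j=m+\Big\lceil\frac3{\beta^2}\ln\frac{4j^2}\delta\Big\rceil,\quad u_j=\Big\lceil\frac{e^\beta rw_j}{q_j}\Big\rceil,\quad v_j=\Big\lceil\frac{2\sqrt\kappa\,rw_j}m\Big\rceil,\quad c_t=\Big\lceil\frac{8\kappa r\bar t}m\Big\rceil.$$

---

**Algorithm 2** Windowed variant

**In step $t\in W_j$, with new arm $x$:**

1. Apply the permanent tests of windows $1,\dots,j-1$ in order. At the first failure, discard $x$ and end the step.
2. Call $x$ a *survivor* of $W_j$ and train it to fidelity $\max\{u_j,v_j\}$. If $W_{j-1}$ has a gate and $x$ fails it, discard $x$ and end the step.
3. Store $x$. If $m$ arms are now stored, train them to fidelity $c_t$ and discard the worst under $\prec_{c_t}$.

**At the end of $W_j$:**

- If $W_j$ has at least $q_j$ survivors, its *permanent test* is $(u_j,y)$, where $y$ is the $q_j$-th best survivor under $\prec_{u_j}$.
- If $W_j$ has at least $2m$ survivors, its *gate* is the test $(v_j,y')$, where $y'$ is the $2m$-th best survivor under $\prec_{v_j}$.

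**On a request:** run SELECT on the stored arms.

---

A missing test or gate counts as passed.

## B Proofs

### B.1 Auxiliary Results

The first lemma is the comparison argument of Jamieson and Talwalkar (2016).

**Lemma B.1.** *Suppose $H_\epsilon(n)\le nr$. Let $T\subseteq[n]$ satisfy $|T|(f+1)>nr$ and $\ell_{i,f}\le\ell_{1,f}$ for all $i\in T$. Then $\Delta_i\le\epsilon/2$ for all $i\in T$. Consequently, if arm $1$ is stored, SELECT returns an arm with $\Delta_i\le\epsilon/2$.*

*Proof.* Let $j=\max T\ge|T|$. From $\ell_{j,f}\le\ell_{1,f}$ we get $\gamma(f)\ge\Delta_j/2$. Since $\gamma$ is non-increasing, $\gamma^{-1}(\Delta_j/2)\ge f+1$. If $\Delta_j>\epsilon/2$, then $j\ge2$ and $H_\epsilon(n)\ge j(f+1)>nr$, a contradiction.

If SELECT removes arm $1$ when $i$ arms remain, apply the first claim to those arms with $f=\lfloor nr/i\rfloor$. ∎

**Lemma B.2.** *Let $Y$ be hypergeometric with mean $\mu$, and let $q>0$ and $\beta\in(0,1]$.*

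*(a) $\mathbb P(Y\ge q)\le(e\mu/q)^q$.*

*(b) If $\mu\le e^{-\beta}q$, then $\mathbb P(Y\ge q)\le e^{-\beta^2q/3}$.*

*(c) If $\mu\ge e^{\beta}q$, then $\mathbb P(Y\le q)\le e^{-\beta^2q/3}$.*

*Proof.* By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of $Y$ is at most its expectation under sampling with replacement. Hence $\mathbb Ee^{\theta Y}\le\exp(\mu(e^\theta-1))$ for all real $\theta$.

Apply Markov's inequality with $\theta=\ln(q/\mu)$, $\beta$ and $-\beta$, respectively. Part (a) is trivial unless $0<\mu<q$. For (b) and (c), both $e^{-\beta}-1+\beta$ and $e^\beta-1-\beta$ are at least $\beta^2/3$. ∎

### B.2 Proof of Theorem 6.2

The ranking of the arms can change arbitrarily between fidelities, and the tests depend on one another. Nevertheless, the number of arms that pass has a law that does not depend on the curves.

**Lemma B.3.** *Under Assumption 6.1, for $m\le s\le n$, the variable $Z(s,n)+1$ is distributed as the $m$-th smallest element of a uniformly random $s$-subset of $[n]$.*

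*Proof.* Condition on the set of the first $n$ arms and their labels. Let $P_u$ consist of those that pass $\Phi_u$, and let $S_u$ be the stored set after step $u$. Every stored arm passes $\Phi_u$, and every discarded arm fails it. Let $\mathcal G_u$ record which arm was discarded in each of the first $u$ steps. This record determines $\Phi_u$ and $P_u$.

We claim that for $u\ge m-1$, given $\mathcal G_u$, the set $S_u$ is a uniform $(m-1)$-subset of $P_u$. For $u=m-1$ this is Assumption 6.1.

Suppose the claim holds for some $u<n$, and put $z=|P_u|$. Given $\mathcal G_u$ and $S_u$, the next arm is uniform among the $n-u$ unseen arms. Exactly $z-m+1$ of them lie in $P_u$.

- **Case 1: the next arm is outside $P_u$.** The unseen arms outside $P_u$ are determined by $\mathcal G_u$. Each arrives with probability $1/(n-u)$, whatever $S_u$ is. Its identity therefore reveals nothing about $S_u$, and both $P_u$ and $S_u$ are unchanged.
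- **Case 2: the next arm is in $P_u$.** This has probability $(z-m+1)/(n-u)$, whatever $S_u$ is. The $m$ arms in memory then form a uniform $m$-subset of $P_u$. Their worst element $y$ under $\prec_{a_{u+1}}$ is discarded. Given $y$, the others form a uniform $(m-1)$-subset of $\{x\in P_u:x\prec_{a_{u+1}}y\}=P_{u+1}$.

This proves the claim. In Case 2, $|P_{u+1}|+1$ is distributed as the maximum of a uniform $m$-subset of $[z]$. Thus $(|P_u|)_{u\ge m-1}$ is a Markov chain started at $n$ whose transition probabilities do not depend on the curves.

We may therefore compute its law for constant, distinct curves. In that case, induction on $s$ shows that the latest test in $\Phi_s$ is the strictest one and is set by the $m$-th best of the first $s$ arms. The rank of this arm among all $n$ arms is $Z(s,n)+1$. ∎

**Lemma B.4.** *Under the hypotheses of Theorem 6.2(ii), with probability at least $1-\delta$,*
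$$Z(s,n)+1>\frac{mn}{Ks}\quad\text{and}\quad Z(s,n)<\frac{Kmn}s\qquad\text{for all } m\le s\le n\le N.\tag{2}$$

*Proof.* Put $\beta=\alpha/6$, so that $K=e^{3\beta}$. Fix $s$ and $n$, and use the random subset of Lemma B.3.

Its $m$-th smallest element is at most $e^{-\beta}mn/s$ only if at least $m$ of its elements are that small. The expected number of such elements is at most $e^{-\beta}m$.

Its $m$-th smallest element exceeds $x=\lceil e^\beta mn/s\rceil$ only if $x<n$ and fewer than $m$ of its elements lie in $[x]$. The expected number of such elements is at least $e^\beta m$.

By Lemma B.2, each of the inequalities
$$Z(s,n)+1>e^{-\beta}mn/s,\qquad Z(s,n)<e^\beta mn/s\tag{3}$$
therefore fails with probability at most $e^{-\beta^2m/3}$.

Partition the integers of $[m,N]$ into cells according to the value of $\lfloor\beta^{-1}\ln x\rfloor$. There are at most $J=1+\beta^{-1}\ln N$ cells. Write $x^-$ and $x^+$ for the least and greatest integer in the cell of $x$, so that $x^+<e^\beta x^-$.

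Require the first inequality of (3) at $(s^+,n^-)$ whenever the cell of $s$ precedes that of $n$. Require the second at $(s^-,n^+)$ whenever $s\le n$. These are at most $J^2$ requirements. They all hold with probability at least $1-J^2e^{-\beta^2m/3}\ge1-\delta$.

The count $Z(s,n)$ is non-increasing in $s$ and non-decreasing in $n$. Hence
$$Z(s,n)\le Z(s^-,n^+)<e^{3\beta}mn/s.$$
If $s$ and $n$ lie in different cells, then
$$Z(s,n)+1\ge Z(s^+,n^-)+1>e^{-3\beta}mn/s.$$
If they lie in the same cell, then $Z(s,n)+1\ge m>e^{-\beta}mn/s$. ∎

*Proof of Theorem 6.2.*

**Step 1: Soundness.** If arm $1$ is stored after step $n$, Lemma B.1 applies. Otherwise arm $1$ fails a test $(a_s,y)$ created in some step $s\le n$. Every arm that passes $\Phi_s$ then precedes arm $1$ under $\prec_{a_s}$.

Let $T$ consist of these $Z(s,n)$ arms and arm $1$. By (1), $|T|(a_s+1)>nr$. Lemma B.1 shows that every arm of $T$ has $\Delta_i\le\epsilon/2$. All stored arms belong to $T$, which proves (i).

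**Step 2: The certificate.** From now on, assume (2). Its first inequality and $a_s\ge Krs/m$ give (1).

**Step 3: Pulls outside SELECT.** There are none if $n<m$, so let $n\ge m$. For a discarded arm, let $\sigma$ be the step that created the first test it fails. For a stored arm, let $\sigma=n$. In both cases the arm passes $\Phi_0,\dots,\Phi_{\sigma-1}$, and lines 1–3 train it at most to fidelity $a_\sigma\le1+Kr\sigma/m$.

Summing over the arms, the number of pulls is at most
$$n+\frac{Kr}m\sum_{s=0}^{n-1}Z(s,n)\ \le\ n+Krn+K^2rn\sum_{s=m}^{n-1}\frac1s\ \le\ nr\Big(3+e^\alpha\ln\frac nm\Big).$$
The last inequality uses $1+\sqrt e+e/m\le3$, which holds because $m\ge108\ln2$.

**Step 4: Pulls in SELECT.** A request after step $n_b$ with $k$ stored arms costs at most
$$n_br\Big(\frac12+\sum_{i=2}^k\frac1i\Big)\le n_br(1+\ln k).\tag{4}$$
Since $k\le\min\{m,n\}$, this gives the second term of the minimum.

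For the first term, fix $j\ge0$ such that $(n/2^{j+1},n/2^j]$ contains an integer. Let $s$ and $s'\le2s$ be its first and last integers. An arm stored after any of these steps is among the first $s'$ arms and passes $\Phi_s$. If $s\ge m$, there are at most $2Km$ such arms by (2). If $s<m$, there are at most $s'<2m$.

Requests in this range train each such arm at most to fidelity $nr/2^{j+1}$. Summing over $j$ gives $2Kmnr\le4mnr$. This proves (ii).

For $n<m$, condition (1) is empty and Steps 3 and 4 do not use (2). This proves (iii). ∎

### B.3 Proof of Theorem 6.4

We use the parameters of Appendix A.

**Part I: Soundness.** Suppose $n\ge2$ and $H_0(n)\le nr$. Then the best arm is unique. Let
$$A(f)=\{i\ne1:\ell_{i,f}\le\ell_{1,f}\}.$$
By Lemma B.1, either $A(f)$ is empty or
$$(|A(f)|+1)\,f<nr.\tag{5}$$
In both cases $|A(f)|/(n-1)\le r/f$.

Given the position of arm $1$, the other arms are in uniform order. Thus the number of arms of $A(f)$ in any $w$ other positions is hypergeometric with mean at most $wr/f$. Arm $1$ can be discarded in three ways.

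- **A permanent test.** If arm $1$ fails the test of an earlier window $W_i$, that window contains at least $q_i$ arms of $A(u_i)$. The mean is at most $e^{-\beta}q_i$. By Lemma B.2(b), the total probability is at most $\sum_i\delta/(4i^2)\le\delta/2$.

- **A gate.** An arm in $W_j$ meets only the gate of $W_{j-1}$. Failure requires $2m$ arms of $A(v_{j-1})$ in that window, and the mean is at most $m/(2\sqrt\kappa)$. By Lemma B.2(a), the probability is at most $(e/4)^{2m}\kappa^{-m}\le\delta/4$.

- **Line 3.** Suppose this happens in a step $t$ with $\bar t=p$. Then $|A(c_t)|\ge m-1$, so (5) gives $p<n/(8\kappa)$. Moreover, the first $p$ arrivals include arm $1$ and $m-1$ arms of $A(c_t)$. For fixed $p$, this has probability at most
$$\frac pn\Big(\frac{em}{8\kappa(m-1)}\Big)^{m-1}\le\frac{ep}n\Big(\frac e{8\kappa}\Big)^{m-1}.$$
The sum over powers of two $p<n/(8\kappa)$ is at most $2(e/8)^m\kappa^{-m}\le\delta/4$.

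With probability at least $1-\delta$, arm $1$ is therefore stored. SELECT then returns it by Lemma B.1.

**Part II: Budget.** Now let the $n$ arms be arbitrary. Below, $C$ denotes constants that depend only on $\alpha$.

Fix a step $t\le n$ after window $W_i$. Condition on the arrivals before $W_i$, which determine the earlier tests. Condition also on the unordered set of arms in positions $W_i\cup\{t\}$. The arm in position $t$ is uniform in this set.

If that arm passes the permanent tests of windows $1,\dots,i$, it is among the $q_i$ best members of the set, under $\prec_{u_i}$, that pass the earlier tests. Hence
$$\mathbb P(\text{arrival } t \text{ passes the permanent tests } 1,\dots,i)\le q_i/w_i.\tag{6}$$
The same argument for the gate shows that an arrival $t\in W_j$, $j\ge2$, reaches line 3 with probability at most $2m/w_{j-1}\le Cm/t$. The bound $Cm/t$ is trivial for $j=1$. We now bound the cost of each line for an arrival $t\in W_j$.

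*Line 1.* Put $\tilde u_i=e^\beta rw_i/q_i$, and let $i_0$ be the least index with $e^{\beta i_0}\ge m$. For $i\le i_0$ we have $w_i\le2m$, and so $\tilde u_i\le3r$. The number of pulls is at most
$$1+3r+\sum_{i=i_0}^{j-2}(\tilde u_{i+1}-\tilde u_i)^+\,\mathbf 1\{\text{the arm passes the permanent tests } 1,\dots,i\}.$$
Since $q_i$ is non-decreasing, (6) bounds the expectation of the $i$-th summand by
$$e^\beta r\,\frac{w_{i+1}-w_i}{w_i}\le e^\beta r\,(e^\beta-1+e^{-\beta i}).$$
Every index in the sum satisfies $m\le e^{\beta i}\le n$, so there are at most $1+\beta^{-1}\ln^+(n/m)$ of them. Using $e^\beta-1\le\beta e^\beta$, the expected cost is at most $r\,(e^{2\beta}\ln^+(n/m)+C)$.

*Line 2.* By (6), the arm is a survivor with probability at most $Cq_j/w_j$. This bound is trivial for $j=1$. The expected cost is therefore at most
$$Cr\Big(1+\frac{\sqrt\kappa\,q_j}m\Big)\le Cr\sqrt\kappa\,(1+\ln\kappa+\ln j)\le Cr(\kappa+\ln^2j)\le r\,(C\kappa+\beta\ln n).$$
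The last inequality uses $j\le1+\beta^{-1}\ln n$.

*Line 3.* We have $c_t\le1+16\kappa rt/m$. Training the new arm to fidelity $c_t$ thus costs at most $C\kappa r$ in expectation. Advancing arms that were already stored costs, over the whole run, at most $\min\{m,n\}\,c_n\le17\kappa nr$.

Sum over the arrivals and add (4). This gives
$$\mathbb EB_n\le nr\Big(e^{2\beta}\ln^+\frac nm+\ln\min\{m,n\}+\beta\ln n+C\kappa\Big)\le nr\,(e^{3\beta}\ln n+C\kappa),$$
because $e^{2\beta}+\beta\le e^{3\beta}$. Since $3\beta=\alpha$, the theorem follows. ∎

## C Lower Bounds

All constructions use the same modification. Start with arms whose curves are constant and positive. Choose an arm of rank $x$ such that every worse arm has at least four times its loss. *Lowering $x$ at $f$* means replacing its losses by $0$ from fidelity $f$ on.

The lowered arm becomes the unique best arm. The envelope $\gamma$ equals its old loss before $f$ and vanishes from $f$ on. Each formerly worse arm therefore has $\gamma^{-1}(\Delta/2)=1$. The formerly better arms now have ranks at most $x$, and they have $\gamma^{-1}(\Delta/2)\le f$. For $n'$ arms in total,
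$$H_0(n')\le\max\{xf,\,n'\}.\tag{7}$$
The modification cannot be observed before the $f$-th pull of $x$.

### C.1 Proof of Theorem 6.5(i)

Give arm $i$ the constant loss $4^{i-n}$. This instance has $H_0(n)=n$. If $p_i$ is the probability of recommending $i$, then $\sum_{i\ge2}p_i\le\delta$.

Lower an arm $i\ge2$ at $f_i=\lfloor nr/i\rfloor$. By (7), the algorithm must now recommend $i$ with probability at least $1-\delta$. Couple the two runs by using the same arrival order and internal randomness. They agree until the $f_i$-th pull of $i$. In the original run, that pull therefore occurs with probability at least $1-\delta-p_i$. Hence
$$\mathbb EB_n\ge\sum_{i=2}^n(1-\delta-p_i)f_i\ge(1-\delta)\,nr(\ln n-2)-\frac{\delta nr}2\ge nr\big((1-\delta)\ln n-2\big).\qquad∎$$

### C.2 Proof of Theorem 6.5(ii)

Put $k=32m$ and $\lambda=4^{-32}\delta^{-1/m}$. Since $n\ge64$ and $\delta\le1/4$, part (i) gives the lower bound $nr$. This suffices if $\lambda<e$, so assume $\lambda\ge e$.

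The *base instance* has $k$ *special* arms $x\in[k]$ with constant losses $4^{x-k-1}$. Its other $n-k$ arms are *fillers* with constant loss $1$. The *current rank* of a special arm is its rank among the arms that have arrived. For $1\le i\le2m$, put
$$D_i=\lfloor\lambda^{m/i}\rfloor,\qquad f_i=\Big\lfloor\frac{D_inr}k\Big\rfloor\ge\frac{\lambda^{m/i}\,nr}{4k}.$$

**Step 1: An arm of small current rank cannot be discarded cheaply.** Let $E(x,i)$ be the event that, in some step $s\le n/2$, the special arm $x$ is discarded with current rank $i$ and fewer than $f_i$ pulls.

Write $D=D_i$ and build a second instance with $Dn$ arms. It has one copy of each special arm $1,\dots,x$ and $D$ copies of each special arm $x+1,\dots,k$. Its remaining arms, at least $D(n-k)$ of them, are fillers. Lower $x$ at $f_i$. By (7), this instance has $H_0(Dn)\le Dnr$, so the algorithm discards $x$ with probability at most $\delta$.

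Identify copies of the same arm. Consider a possible sequence of the first $s\le n/2$ arrivals in the base instance, with $s_0$ fillers and exactly $i$ arms from $[x]$. Write $(a)_b$ for the falling factorial. The probability of this sequence in the base instance is
$$\frac{(n-k)_{s_0}}{(n)_s}\le\frac{(n-k)_{s_0}}{(n)_{s_0}}\Big(\frac2n\Big)^{s-s_0}.$$
Its probability in the second instance is at least
$$\frac{D^{s-s_0-i}\,(D(n-k))_{s_0}}{(Dn)_s}\ge\frac{(n-k)_{s_0}}{(n)_{s_0}}\,D^{-i}\,n^{-(s-s_0)}.$$
Here we used $\frac{D(n-k)-u}{Dn-u}\ge\frac{n-k-u}{n-u}$ for $0\le u<s_0$. As $s-s_0\le k$, the first probability is at most $2^kD^i$ times the second.

Given the sequence, the probability of discarding $x$ in step $s$ with fewer than $f_i$ pulls is the same in both instances. Indeed, the algorithm has seen neither the lowered losses nor a request. Summing over $s$ and over sequences gives, in the base instance,
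$$\mathbb P(E(x,i))\le2^kD^i\delta\le2^k\lambda^m\delta=2^{-k}.$$
The union $E$ of these events has probability at most $k^22^{-k}\le1/24$. From now on we consider only the base instance.

**Step 2: Memory is often tight.** Put $g=\lceil m/2\rceil$ and call the special arms $1,\dots,g$ *elite*. Call a step $s\le n/2$ *marked* if an elite arm arrives in it and at least $2m$ special arms have arrived by then. Let $Y\le g$ be the number of marked steps.

A given elite arm arrives in $(n/4,n/2]$ with probability at least $0.24$. Given such a position, the number of special arms among the first $\lfloor n/4\rfloor$ arrivals is hypergeometric with mean
$$\mu=\frac{(k-1)\lfloor n/4\rfloor}{n-1}\ge7m$$
and variance at most $\mu$. By Chebyshev's inequality, this number is below $2m$ with probability at most $4/\mu\le2/7$. Thus $\mathbb EY\ge g/6$, and
$$\mathbb E[Y\mathbf 1_{E^c}]\ge\frac g6-\frac g{24}\ge\frac m{16}.\tag{8}$$

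**Step 3: Counting discards.** Put $d=\lfloor m/\ln\lambda\rfloor\le m$ and $h=m+d$. At the end of a marked step, at most $m-1$ arms are stored. So at least $d+1$ special arms of current rank at most $h$ have been discarded.

Let $X$ be the set of special arms $x$ discarded by step $n/2$ whose current rank $i_x$ at the time of discarding was at most $h$. Current ranks never decrease, so every arm counted above belongs to $X$.

Each $x\in X$ is counted in at most $h-i_x+1$ marked steps. If $x$ is not elite, this holds because every later marked step increases its current rank. If $x$ is elite, then $i_x\le g$, and so $Y\le g\le m-i_x+1$. Therefore
$$(d+1)\,Y\le\sum_{x\in X}(h-i_x+1).\tag{9}$$

**Step 4: From discards to pulls.** We claim that for $1\le i\le h$,
$$\lambda^{m/i}\ge\frac\lambda e\cdot\frac{h-i+1}{d+1}.\tag{10}$$
For $i\le m$, the inequality $d+1>m/\ln\lambda$ gives
$$\lambda^{(m-i)/i}\ge1+\frac{(m-i)\ln\lambda}m\ge\frac{h-i+1}{d+1}.$$
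For $m<i\le h$, we have $\lambda^{(m-i)/i}\ge\lambda^{-d/m}\ge1/e$ and $h-i+1\le d+1$. This proves (10).

Outside $E$, every $x\in X$ has at least $f_{i_x}$ pulls. By (9) and (10),
$$B_n\ge\frac{nr}{4k}\sum_{x\in X}\lambda^{m/i_x}\ge\frac{\lambda\,nr}{4ek}\,Y.$$
Taking expectations and using (8) gives $\mathbb EB_n\ge\lambda nr/(2048e)$, as required. ∎

### C.3 Proof of Proposition 6.7

Choose $k$ with $1-(m-1)/k>\delta$, and present $k$ special arms as in Appendix C.2 in a fixed order. After step $k$, at most $m-1$ of them are stored. Some arm $x$ has therefore been discarded with probability greater than $\delta$.

The number of pulls is finite. So for some $f$, arm $x$ has been discarded with fewer than $f$ pulls with probability greater than $\delta$. Lower $x$ at $f$, and append fillers until the number $n$ of arms satisfies $nr\ge kf$. By (7), $H_0(n)\le nr$. The best arm $x$ is still discarded with probability greater than $\delta$. ∎
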